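# Tight Trade-offs Between Profit and Capacity Violation in Online Virtual Cluster Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud provider that sells virtual clusters has to admit and place each request before it sees the next one. The known profit guarantees for this online virtual cluster embedding (VCE) problem rely on small demands or on overloading the substrate network. Fattohi asked how far the overload can be reduced.

In this paper, three lower bounds for randomized algorithms are proved. Let $n$ be the size of the substrate and $U$ its largest capacity. An algorithm that may exceed the capacities by a factor $1+\varepsilon$ has competitive ratio $\Omega(1/\varepsilon)$, already for $n=O(\varepsilon^{-4})$. If each single embedding must fit into the empty substrate, then for every constant violation factor $\beta$ the ratio is $\Omega(U/\log U)$ on substrates of size polynomial in $U$, and $\Omega((n/\log n)^{1/(\lfloor\beta\rfloor+1)})$ on substrates with capacities polynomial in $n$. Given a bound on the benefits and unlimited computation, all three bounds are attained up to polylogarithmic factors, the last one for non-integer $\beta$.

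## 1 Introduction

Applications in a datacenter need guaranteed bandwidth as well as guaranteed computing power. The virtual cluster [1] offers both. A tenant asks for a number of equal virtual machines (VMs), each connected to a logical switch with the same bandwidth. She does not say where they are to run. The provider either rejects the request or chooses a placement and earns a benefit. Requests arrive online, and decisions are final.

An online algorithm is measured by two numbers: its competitive ratio on the profit, and the factor by which it overloads the network. Fattohi [2] studies both ends of this trade-off. Let $\alpha$ be the largest benefit. The GVOP algorithm of Even et al. [3] has ratio 2 and violation $O(\log(nU\alpha))$. For the COVCE algorithm, [2] states ratio $4\ln(1+nU\alpha)+1$ and violation 2. That work ends by asking whether the violation can be lowered further, possibly to 1.

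A small example shows that the stated ratio of COVCE is not correct. Take one node of capacity 20 and unit benefits. The first request consists of one VM of size 20. COVCE accepts it and raises the unit price of the node to 1. Twenty requests for one VM of size 1 follow, and all are rejected because their cost is not below their benefit. The ratio is 20, whereas $4\ln 21+1<14$. The analysis in [2] uses the derivative of the price at the old load, which underestimates the increase caused by a large request.

This leaves the following questions:

1. What does it cost to bring the violation down to $1+\varepsilon$, or to 1?
2. Can COVCE be repaired by other prices or by randomization, if it keeps using embeddings that fit into the empty substrate?
3. If not, how does the best ratio depend on $U$ and on $n$?

The contribution of this paper is an answer to these questions, up to polylogarithmic factors. Violation $1+\varepsilon$ costs a ratio of $1/\varepsilon$, and violation 1 costs a ratio of $U$ (Theorems 1 and 4). No repair as in the second question exists, since for such algorithms the ratio remains $U$ under every constant violation $\beta$ (Theorem 2). In terms of the network size, their best ratio is $n^{1/(\lfloor\beta\rfloor+1)}$ (Theorems 3 and 5). For integer $\beta$, we prove this last value only as a lower bound. The lower bounds use unit benefits and substrates built for the purpose.

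Section 2 describes the model, Section 3 collects the tools, and Section 4 discusses related work. Section 5 contains the constructions and algorithms. Sections 6 and 7 give open problems and the conclusion.

## 2 Model

### 2.1 Virtual Cluster

A request $(N,B,C,b)$ asks for $N$ VMs with $C$ compute units each. Every VM is connected to a logical switch with bandwidth $B$. The numbers $N,B,C$ are positive integers, and the benefit $b$ lies in $[1,\alpha]$. We call $N$ the *size* and $(B,C)$ the *flavor* of the request.

### 2.2 Substrate Network

The substrate is an undirected graph $(V_S,E_S)$ that is known in advance. Its nodes and links, the *resources*, have non-negative integer capacities. A node of capacity 0 is a *switch*. We write $n=|V_S|+|E_S|$ and let $U$ be the largest capacity. These are $|G_S|$ and $C_{max}$ in [2].

### 2.3 Virtual Cluster Embedding

An embedding places the logical switch on a node, the *center*, where it consumes nothing. It then chooses $N$ *legs*. A leg is a simple, possibly empty path from the center to a node that hosts one VM. It puts load $B$ on each of its links and load $C$ on its last node. An embedding is *valid* if its own loads respect all capacities.

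An online algorithm has *violation* $\beta$ if the total load of a resource never exceeds $\beta$ times its capacity. We call the algorithm *valid* if it uses only valid embeddings. All algorithms in [2] are valid, and so is every algorithm with violation 1.

Let OPT be the largest profit of a set of requests that can be embedded together without violation. A randomized algorithm has *ratio* $\rho$ if its expected profit is at least $\mathrm{OPT}/\rho$ on every sequence fixed in advance. The fractional optimum used in [2, 3] is at least OPT, so our lower bounds hold against it too.

## 3 Background

**Lower bounds.** We use Yao's principle [4]. Suppose a random sequence always has $\mathrm{OPT}=T$, and every deterministic algorithm of the considered kind earns at most $A$ in expectation. Then every randomized algorithm of that kind has ratio at least $T/A$.

**Removing the benefits.** Our algorithms know $\alpha$. They pick one of the intervals $[2^i,2^{i+1})$, $0\le i\le\log_2\alpha$, at random and consider only benefits in it [5]. At the cost of a factor $O(\log 2\alpha)$, we may therefore assume unit benefits.

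**The GVOP algorithm.** For unit benefits, Theorem 2 of [3] gives the following. GVOP is deterministic and valid, accepts at least $\mathrm{OPT}/2$ requests, and has violation at most $\Gamma=\log_2(1+3nU)$.

**A tail bound.** The next lemma follows the method of [6].

**Lemma 1.** *Let $X$ be a sum of independent variables in $[0,1]$ with $\mathbb E X\le\mu$. For every integer $k\ge1$ and $0<\eta\le1$, we have $\Pr[X\ge k-1+\eta]\le\mu^k/\eta$.*

*Proof.* The elementary symmetric polynomials $e_j$ of the variables satisfy $j\,e_j\ge(X-j+1)e_{j-1}$. Hence $X\ge k-1+\eta$ implies $k!\,e_k\ge\eta$. Independence gives $\mathbb E[k!\,e_k]\le\mu^k$, and Markov's inequality applies. ∎

## 4 Related Work

Virtual clusters were introduced by Ballani et al. [1]. Rost et al. [7] showed that a cheapest embedding of one request can be found in polynomial time. The algorithms of [2, 3] descend from the exponential prices of Awerbuch et al. [8] and the primal-dual framework of Buchbinder and Naor [9]. This approach gives a logarithmic ratio without violation when each request uses only a logarithmically small fraction of every resource.

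The closest lower bound is due to Bartal, Fiat and Leonardi [10]. For randomized online routing without violation in a known network, they prove a ratio of $\Omega(n^\gamma)$ for a small constant $\gamma>0$. Azar and Regev [11] give polynomial bounds for deterministic online routing with demands bounded by a constant fraction of the capacities. In both works the adversary names the endpoints of each request, which is impossible for virtual clusters. We are not aware of an earlier tight bound for randomized VCE in terms of the violation.

Several ingredients are known. One resource for every $c+1$ conflicting items is used by Chekuri and Khanna [12] for offline packing. Our online analysis is that of a hat guessing game [13]. One case of Theorem 4 is a simple version of the problem of picking a winner [14]. Theorem 5 adapts scaled randomized rounding [15], which gives the same exponent for offline packing with 0/1 coefficients [16]. The main new part is the networks that force the guessing game on requests that name no location.

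## 5 Theory

All three lower bounds share one network, the *core*. It is presented first and then completed to a substrate in two ways. The algorithms follow afterwards.

### 5.1 The Core Network

The adversary plays $T$ rounds and draws a random *option* in each. The core makes an accepted request occupy almost all servers that a later request might need. The request can spare a few of them, which amounts to guessing the later option. The offline solution always guesses correctly.

**Requests.** Fix integers $c,\ell\ge1$, $L\ge2$ and $T\ge c+1$, and put $Z=\{0,\dots,L-1\}$. An option is a string $o=(o(0),\dots,o(\ell-1))\in Z^\ell$. For every round $p\in\{1,\dots,T\}$ and every option $o$, there will be a request $r(p,o)$ of benefit 1. Its flavor will satisfy

$$w_{p-1}<B\le w_p,\qquad 2B>w_T,\qquad h/2<C\le h \tag{1}$$

for fixed integers $w_0<\dots<w_T$ and $h$. The input is $r(1,o_1),\dots,r(T,o_T)$ with independent uniform options.

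A *$q$-link* is a link of capacity $w_q$. A *server* is a node of capacity $h$, and a *leaf* is a server with one link. By (1), a valid embedding in round $p$ puts at most one VM on a server. It puts at most one leg on a $q$-link, and none if $q<p$.

**Blocks.** The core has a separate *block* for every tuple of rounds $\tau=(p_0<\dots<p_c)$ and every digit position $d\in\{0,\dots,\ell-1\}$. The block has a server, called the *hub* $x$, for each point $x=(x_0,\dots,x_c)\in Z^{c+1}$. A *line in direction $j$* is a set of $L$ points that differ only in coordinate $j$.

For each *level* $i\in\{0,\dots,c\}$, the block has $t_i=2^{c-i}$ *layers*. Note that

$$t_i=1+\sum_{j>i}t_j. \tag{2}$$

A layer of level $i$ consists of the following parts, and all of its links are $p_i$-links.

- For each point $x$ there is a switch, the *gate* $x$. It is linked to the hub $x$, to $c-i+1$ leaves of its own, and to two inlets of its own.
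- For each $j>i$ and each line in direction $j$ there is a switch, the *selector* of this line. It is linked to the layer's $L$ gates on the line and to $L-1$ inlets of its own.

An *inlet* is a switch with exactly one link in the core. The rest of the substrate will be attached at the inlets only.

The coordinate $x_i$ is constant on a line in direction $j>i$. So every gate and selector of level $i$, together with its inlets, has a well-defined *label* $(p_i,d,x_i)$. It is *active* for $r(p,o)$ if its label is $(p,d,o(d))$. The *true point* of the block is
$$a=(o_{p_0}(d),\dots,o_{p_c}(d)).$$

**Lemma 2.** *For all options $o_1,\dots,o_T$, there are link-disjoint paths in the core that end at distinct servers, one from every inlet that is active for some $r(p,o_p)$. The paths of round $p$ use only $q$-links with $q\ge p$.*

*Proof.* Consider one block. Every active selector in direction $j$ forwards its $L-1$ paths to the gates with $x_j\ne a_j$. An active gate $x$ of level $i$ then receives
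$$2+|\{j>i:x_j\ne a_j\}|$$
paths. If $x_j=a_j$ for some $j>i$, they all fit on its leaves. Otherwise the leaves take all but one, and the last path goes to the hub $x$.

The second case occurs only if $i$ is the largest index with $x_i=a_i$. Hence a hub is entered from at most one level $i$, and then by $t_i$ paths. One of them ends at the hub. By (2), the others can go to distinct gates $x$ of the higher levels. These gates are inactive and otherwise unused, so each path ends at a leaf of its gate. ∎

An embedding of $r(p,o)$ *feeds the core* if it is valid, its center is outside the core, and a leg runs from every active inlet to its gate or selector.

**Lemma 3.** *Let $g=2^{c+1}-2$. Consider a deterministic online algorithm whose embeddings feed the core and which never puts $c+1$ VMs on a hub. For every block $(\tau,d)$ and every $j\in\{1,\dots,c\}$ there is a set $G(\tau,d,j)\subseteq Z$ of at most $g$ guesses such that:*

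*(a) The set is determined by the options of the rounds before $p_j$ and of the rounds in $\tau\setminus\{p_j\}$.*

*(b) If all requests of $\tau$ are accepted, then $o_{p_j}(d)\in G(\tau,d,j)$ for some $j$.*

*Proof.* Suppose the request of round $p_i$ is accepted, and consider its embedding alone. An active selector receives $L-1$ legs from its inlets and hosts no VM. Each of its $L$ other links carries at most one leg. So $L-1$ of them carry a leg to a gate, and one is unused. We say that the selector *skips* the point of the unused link.

Assume that no active selector of level $i$ skips the true point $a$. In every layer of level $i$, the gate $a$ then receives $2+c-i$ legs. Its only remaining links lead to its $c-i+1$ leaves and to the hub, so it sends a leg to the hub. Thus $t_i$ legs enter the hub $a$, and they occupy all of its links of level $i$. The links of lower levels are too narrow for this request. By (2), there are only $t_i-1$ links of higher levels. Hence the request places a VM on the hub $a$.

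Now let $\Lambda$ be the line through $a$ in direction $j$. For each $i<j$ whose request was accepted, the $t_i$ selectors of $\Lambda$ on level $i$ are active. Let $G(\tau,d,j)$ consist of the $j$-th coordinates of the points that these selectors skip. There are at most $\sum_{i<j}t_i\le g$ of them.

The line $\Lambda$ depends only on the options in $\tau\setminus\{p_j\}$, and the embeddings involved were chosen before round $p_j$. This proves (a). If all $c+1$ requests are accepted, one of them, say that of $p_i$, has no VM on the hub $a$. One of its selectors, in some direction $j>i$, then skips $a$. This proves (b). ∎

The layers are needed because the links are undirected. A single leg could pass through a hub and escape into the part of the network meant for another round. By (2), a request sends one leg more than there are such exits.

### 5.2 Lower Bounds in the Violation and the Capacity

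**The substrate.** Given $U$, let $\ell=1$, $L=\lfloor U/2\rfloor$ and $c+1\le T\le L$. Put $h=U$ and $w_p=U-T+p$. Let $\Delta$ be the maximum of the largest degree in the core and the largest number of inlets with a common label. For $v\in Z$, the request $r(p,v)$ has

$$N(p,v)=\Delta+2+T-p+v,\qquad B=w_p,\qquad C=U-v.$$

Condition (1) holds. For each pair $(p,v)$, add a switch $z_{p,v}$ and join it by $p$-links to all inlets with label $(p,0,v)$. Then attach *tags* to $z_{p,v}$ until its degree is $N(p,v)$. A tag is a new node of capacity $U-v$ whose only link is a $p$-link.

For fixed $c$, the core has at most $T^{c+1}$ blocks of size $O(L^{c+1})$, and $\Delta=O(T^cL^c)$. So $n=O(U^{2c+2})$, and the largest capacity is $U$.

**Lemma 4.** *Every valid embedding of $r(p,v)$ feeds the core, and $\mathrm{OPT}=T$ for all options.*

*Proof.* A link carries at most one leg and a node hosts at most one VM. So the center has degree at least $N(p,v)-1>\Delta$ and must be some $z_{p',v'}$. As this is a switch, $N(p',v')\ge N(p,v)$, which means $v'-v\ge p'-p$.

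More than $\Delta$ legs leave the center, so one of them ends at a tag. The tag's link gives $p'\ge p$, and its capacity gives $v'\le v$. Hence $(p',v')=(p,v)$. All links of the center are then used, and the legs that reach inlets must continue into the core.

Offline, center the request of round $p$ at $z_{p,o_p}$, fill the tags, and continue the other legs as in Lemma 2. ∎

**Theorem 1.** *For $0<\varepsilon\le1/5$ there is a substrate with $n=O(\varepsilon^{-4})$ and $U<1/\varepsilon$ on which every randomized algorithm with violation $1+\varepsilon$, valid or not, has ratio at least $1/(10\varepsilon)$. For every $U\ge4$ there is a substrate with $n=O(U^4)$ on which violation 1 forces ratio at least $\lfloor U/2\rfloor/3$. Both statements hold for unit benefits.*

**Proof for violation 1:** Take $c=1$ and $T=L$, so that $g=2$. All embeddings are valid and no hub holds two VMs, so Lemmas 3 and 4 apply.

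Fix a round $q$ and the options before it. Suppose the request of an earlier round $p$ has been accepted. Then the request of round $q$ can be accepted only if $o_q\in G((p,q),0,1)$. This set is already determined, so the probability is at most $2/L$. Counting the first accepted request separately, the expected profit is at most $1+2T/L=3$. Since $\mathrm{OPT}=\lfloor U/2\rfloor$, the claim follows. ∎

**Proof for violation $1+\varepsilon$:** Take $U=\lceil1/\varepsilon\rceil-1\ge4$. Loads are integers and $\varepsilon U<1$, so the algorithm cannot exceed any capacity. Its ratio is at least
$$\frac{\lfloor U/2\rfloor}{3}\ge\frac{1/\varepsilon-2}{6}\ge\frac1{10\varepsilon}.\qquad∎$$

For valid algorithms, a larger constant violation hardly lowers this bound.

**Theorem 2.** *Fix $\beta\ge1$. For every sufficiently large $U$ there is a substrate with largest capacity $U$ and size polynomial in $U$ on which every valid randomized algorithm with violation $\beta$ has ratio $\Omega(U/\log U)$, even for unit benefits.*

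*Proof.* Take $c=\lceil2\beta\rceil-1$, $T=\lfloor L/(2g)\rfloor$ and $m=\lceil(c+1)\log_2T\rceil$. Any $c+1$ VMs need more than $(c+1)U/2\ge\beta U$ compute units, so Lemmas 3 and 4 apply.

Let $Q$ be a set of $c$ rounds, let $q\notin Q$, and let $\tau$ list $Q\cup\{q\}$ in increasing order. We say that $Q$ *predicts* $q$ if $q=p_j$ for some $j\ge1$ and $o_q\in G(\tau,0,j)$.

Reveal the options of $Q$ first and then the others in the order of their rounds. By Lemma 3(a), the guesses for $q$ are determined before $o_q$ is revealed. So $Q$ predicts $m$ given rounds with probability at most $(g/L)^m$. The probability that some $Q$ predicts at least $m$ rounds is therefore at most
$$T^c\cdot T^m(g/L)^m\le T^c2^{-m}\le1/T.$$

Suppose this does not happen and $A>c$ requests are accepted. By Lemma 3(b), any $c+1$ accepted rounds include one that is predicted by the other $c$. Hence $\binom A{c+1}\le m\binom Ac$, that is, $A\le c+(c+1)m$.

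The expected profit is thus at most $(c+1)(m+1)=O(\log U)$, while $\mathrm{OPT}=T=\Omega(U)$. ∎

For $\beta=2$, the ratio stated for COVCE would be $O(\log U)$ on this substrate. So no valid algorithm achieves it.

### 5.3 A Lower Bound in the Network Size

The previous substrate has a center for every option, which makes it too large for the optimal exponent in $n$. We now use one center per round and let the network read the option from the bandwidth. The reading is done by rounding, since a link of capacity $\kappa$ carries $\lfloor\kappa/B\rfloor$ legs.

**Encoding the options.** Fix $\beta\ge1$ and let $T$ be large. Put
$$c=\lfloor\beta\rfloor,\quad L=4^cg,\quad \ell=\lceil\log_2(cT^{c+2})\rceil,\quad Y=TL^\ell,\quad K=4Y^2.$$
The flavor of $r(p,o)$ is
$$B=K-y,\qquad C=K-p,\qquad\text{where } y=(T-p)L^\ell+\sum_{d=0}^{\ell-1}o(d)L^d.$$
Then $0\le y<Y$, and (1) holds with $h=K$ and $w_p=K-(T-p)L^\ell$. For $0\le d<\ell$ and $0\le m\le L$, define the integers
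$$\kappa(d,m)=\frac{K(K+mL^d)}{L^{d+1}},\qquad u(d,m)=\left\lfloor\frac{\kappa(d,m)}{B}\right\rfloor.$$
Only $u$ depends on the request.

**Lemma 5.** *We have $K/L^{d+1}\le u(d,m)\le2K/L^{d+1}\le K$. For $v\in Z$, the difference $u(d,L-v)-u(d,L-v-1)$ is 1 if $o(d)=v$, and 0 otherwise.*

*Proof.* From $K=B+y$ we obtain
$$\frac{\kappa(d,m)}B=\frac{K+y+mL^d+\eta}{L^{d+1}},\qquad\eta=\frac{y(y+mL^d)}{B}.$$
Since $y<Y$, $mL^d\le Y$ and $B>3Y^2$, we have $0\le\eta<1$. Therefore
$$u(d,m)=\left\lfloor\frac{K+y+mL^d}{L^{d+1}}\right\rfloor,$$
which gives the bounds. As $L^\ell$ divides $K$, digit $d$ of $K+y$ in base $L$ is $o(d)$. So $u(d,m)-u(d,0)$ is 1 if $o(d)+m\ge L$, and 0 otherwise. Apply this to $m=L-v$ and $m=L-v-1$. ∎

**The substrate.** Add a switch $z_p$ for every round. A *decoder of type $(d,v)$ at $z_p$* is a switch with three links:

- a link of capacity $\kappa(d,L-v)$ to $z_p$;
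- a link of capacity $\kappa(d,L-v-1)$ to its *store*, a node of capacity $K^2$ with no other link;
- a $p$-link, its *outlet*.

Turn every inlet with label $(p,d,v)$ into such a decoder, with its core link as the outlet. Let $D$ be the maximum of 3 and the largest number of inlets with a common label. Add dummy decoders, whose outlets lead to new leaves, until every $z_p$ has exactly $D$ decoders of each type. Finally, join $z_p$ by a $p$-link to one tag, a new node of capacity $K-p$. The size of $r(p,o)$ is
$$N=1+D\sum_{d=0}^{\ell-1}\sum_{v\in Z}u(d,L-v).$$

**Lemma 6.** *Every valid embedding of $r(p,o)$ feeds the core, and $\mathrm{OPT}=T$ for all options.*

*Proof.* The terms with $d=0$ give $N>DK\ge3K$. We first rule out all centers other than the $z_{p'}$.

- A store hosts fewer than $2K$ VMs, and at most $K$ legs can leave it.
- At most $2K+1$ legs can leave a decoder.
- Each remaining node hosts at most one VM and has at most $2L\le K$ links, each of which carries at most one leg.

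So the center is some $z_{p'}$. Its links to the decoders carry at most $N-1$ legs in total. Hence they are all full and the tag is used. The tag's link gives $p'\ge p$, and its capacity gives $p'\le p$. Thus the center is $z_p$, and each of its decoders of type $(d,v)$ receives $u(d,L-v)$ legs. If $v=o(d)$, then by Lemma 5 the link to the store cannot carry all of them, and one takes the outlet. So the embedding feeds the core.

Offline, center the request of round $p$ at $z_p$. Use the tag, and fill the links to the decoders and to the stores. A store receives at most $K$ VMs of size at most $K$, so they fit. By Lemma 5, one leg remains at each decoder with $v=o_p(d)$ and none at the others. At a dummy decoder it ends at the leaf. At an inlet it continues as in Lemma 2. ∎

**Theorem 3.** *Fix $\beta\ge1$. There are substrates of arbitrarily large size $n$, with capacities polynomial in $n$, on which every valid randomized algorithm with violation $\beta$ has ratio $\Omega\big((n/\log n)^{1/(\lfloor\beta\rfloor+1)}\big)$, even for unit benefits.*

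**Proof of the bound on the profit:** Since $c+1>\beta$, we have $(c+1)(K-T)>\beta K$ for large $T$. So no hub can hold $c+1$ VMs, and Lemmas 3 and 6 apply.

Suppose all requests of a tuple $\tau$ are accepted. Lemma 3(b) holds for each of the $\ell$ digit positions. Hence there is one $j$ such that $o_{p_j}(d)\in G(\tau,d,j)$ for at least $\ell/c$ positions $d$.

Fix $\tau$, $j$ and all options except $o_{p_j}$. By Lemma 3(a), the sets $G(\tau,d,j)$ are now fixed, while the digits of $o_{p_j}$ are independent and uniform. The event above therefore has probability at most
$$2^\ell(g/L)^{\ell/c}=2^{-\ell}.$$
By a union bound, more than $c$ requests are accepted with probability at most $cT^{c+1}2^{-\ell}\le1/T$. The expected profit is at most $c+1$, and the ratio is at least $T/(c+1)$.

**Proof of the bound on the size:** Both $c$ and $L$ are constants, and $\ell=O(\log T)$. There are at most $T^{c+1}\ell$ blocks of constant size. There are $T\ell LD$ decoders, where $D=O(T^c)$. So $T\le n=O(T^{c+1}\log T)$, and hence $T=\Omega((n/\log n)^{1/(c+1)})$. The largest capacity is $K^2=T^{O(1)}$. ∎

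**Remark 1.** The experiments of [2] include the benefit pattern $b=N(B+C)$, for which the greedy algorithm does well. Within each of our instances, $N$ and $B+C$ each vary by a factor of at most 2. So Theorems 1 to 3 also hold for this pattern, with a loss of at most a factor 4.

### 5.4 Matching Algorithms

The first algorithm reserves placements for selected flavors. We make no claim about its running time.

**Theorem 4.** *Let $\alpha$ be known. On every substrate there is a randomized algorithm with violation 1 and ratio $U\cdot\mathrm{polylog}(2nU\alpha)$. For every $0<\varepsilon\le1$ there is one, not necessarily valid, with violation $1+\varepsilon$ and ratio $\varepsilon^{-1}\,\mathrm{polylog}(2nU\alpha)$.*

*Proof.* Assume unit benefits. We first obtain ratio $O(\sqrt k\,\log^4(2k)\log^2(2nU))$ without violation when all flavors come from a known set of $k$ flavors.

**Plans.** A *plan of shape $(m,s)$* is a function $P$ that assigns sizes to $s$ flavors, such that $m$ clusters of flavor $f$ and size $P(f)$, for all these $f$ together, fit into the substrate. There are finitely many plans. Each cluster of a plan can serve any request of the same flavor and at most the same size, by dropping legs. The plan is *realized* if, for each of its flavors $f$, at least $m$ requests of flavor $f$ and size at most $P(f)$ arrive.

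The optimum contains at most $nU$ requests. Put $\lambda_0=1+\lfloor\log_2(nU)\rfloor$. For some $i$, the flavors with at least $2^i$ and fewer than $2^{i+1}$ requests in the optimum contribute at least $\mathrm{OPT}/\lambda_0$. Keep $s$ of these flavors, where $s$ is the largest possible power of two, and let $m=\lceil2^{i-1}\rceil$.

For each kept flavor, let $P(f)$ be the $m$-th smallest size among its requests in the optimum. At least $m$ of them have size at least $P(f)$, so $P$ is a plan. At least $m$ have size at most $P(f)$, so $P$ is realized. Moreover, $ms\ge\mathrm{OPT}/(8\lambda_0)$.

Put $\lambda=1+\lceil\log_2k\rceil$. The algorithm guesses the powers of two $m$ and $s$, and it is right with probability at least $1/(\lambda_0\lambda)$. It rejects everything if no plan has the guessed shape. It remains to earn $\Omega(ms/(\lambda^3\sqrt k))$ after a right guess.

**The case $s\ge\sqrt k$.** For plans $Q,P'$ of shape $(m,s)$, let $\varphi(Q,P')$ count their common flavors $f$ with $Q(f)\ge P'(f)$. Draw $Q$ and $P'$ independently from any one distribution, and let $\pi_f$ be the probability that a drawn plan contains $f$. Then $\sum_f\pi_f=s$. By symmetry and the Cauchy–Schwarz inequality,
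$$\mathbb E\,\varphi(Q,P')\ge\frac12\sum_f\pi_f^2\ge\frac{s^2}{2k}.$$
By the minimax theorem, there is a distribution of $Q$ with $\mathbb E\,\varphi(Q,P')\ge s^2/(2k)$ for every fixed $P'$.

The algorithm draws such a $Q$, reserves its clusters, and accepts a request whenever a free reserved cluster can serve it. Since $P$ is realized, the profit is at least $m\,\varphi(Q,P)$. Its expectation is at least $ms/(2\sqrt k)$.

**The case $s<\sqrt k$.** For each flavor, determine the largest size of which $m$ clusters fit together. Call a request *eligible* if its size is at most this one. Put $\theta=\lfloor(m-1)/\lambda\rfloor$, and let $k_j$ be the number of flavors with at least $1+j\theta$ eligible requests in the sequence. Since $P$ is realized, $k\ge k_0\ge\dots\ge k_\lambda\ge1$. Hence $k_{j+1}\ge k_j/2$ for some $j<\lambda$.

The algorithm guesses such a $j$ and the power of two $M$ with $k_j\le M<2k_j$. It is right with probability at least $1/\lambda^2$. It draws $J$ uniformly from $\{1,\dots,M\}$ and waits for the $J$-th flavor whose number of eligible requests reaches $1+j\theta$. It then reserves $m$ clusters of the largest eligible size for this flavor. It serves the current request and the next $\theta$ eligible ones of the flavor.

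With probability $k_{j+1}/M\ge1/4$, all of these arrive. The profit is then $\theta+1=\lceil m/\lambda\rceil$. So the expected profit is at least $m/(4\lambda^3)\ge ms/(4\lambda^3\sqrt k)$.

**Counting the flavors.** Requests with $C>U$ are rejected. Any $B>U$ is replaced by $U+1$, since no link is usable in either case. This leaves $k\le U(U+1)$ flavors and proves the first claim.

For the second claim, round all values $B,C\le U$ down to the set $\{\lceil(1+\varepsilon)^j\rceil:j\ge0\}$. Then $\sqrt k=O(\varepsilon^{-1}\log 2U)$, we still have $k\le U(U+1)$, and OPT does not decrease. The true loads exceed the rounded ones by a factor of at most $1+\varepsilon$. ∎

The second algorithm thins out the solution of GVOP.

**Theorem 5.** *Let $\alpha$ be known and $\beta=c+\delta$, with an integer $c\ge1$ and $0<\delta<1$. On every substrate there is a valid randomized algorithm with violation $\beta$ and ratio $O(\delta^{-2}\,n^{1/(c+1)}\log(2nU)\log 2\alpha)$.*

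*Proof.* Assume unit benefits, and put $R=n^{1/(c+1)}$ and $\mu=\delta^2/(8R)$. Simulate GVOP, and let $A\ge\mathrm{OPT}/2$ be the number of requests it accepts. Toss a fair coin at the start.

- On heads, accept only the first request that GVOP accepts.
- On tails, mark each request accepted by GVOP independently with probability $\mu/\Gamma$. Accept a marked request, with the embedding chosen by GVOP, if the violation stays at most $\beta$.

If $A\le\Gamma R$, heads gives the claimed ratio. So let $A>\Gamma R$ and consider tails. Measure loads relative to capacities. The marked load on a resource is a sum of independent variables in $[0,1]$ with mean at most $\mu$.

A marked request with load $x$ on a resource is blocked there only if the other marked requests contribute more than $\beta-x$. We apply Lemma 1 in two cases.

- If $x>\delta/2$, then $\beta-x\ge c-1+\delta$ and the probability is at most $\mu^c/\delta$. There are at most $2n\Gamma/\delta$ such pairs of a request and a resource.
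- If $x\le\delta/2$, then $\beta-x\ge c+\delta/2$ and the probability is at most $2\mu^{c+1}/\delta$. There are at most $An$ such pairs.

These probabilities sum to at most
$$\frac{2n\Gamma\mu^c}{\delta^2}+\frac{2An\mu^{c+1}}{\delta}\le\frac{\Gamma R}4+\frac A4\le\frac A2.$$
So the expected profit on tails is at least $\frac{\mu}{\Gamma}\cdot\frac A2=\frac{\delta^2A}{16\Gamma R}$. ∎

## 6 Future Work

For integer $\beta$, the exponent of $n$ remains open. If $\beta\ge2$ is an integer, Theorems 3 and 5 place it between $1/(\beta+1)$ and $1/\beta$. It would also be useful to determine the exact logarithmic factors, and to know what can be achieved with violation $1+\varepsilon$ in polynomial time. Finally, our substrates use many different capacities. The lower bounds do not cover uniform fat-trees or MDCubes, on which the experiments of [2] were run.

## 7 Conclusion

The trade-off between profit and capacity violation in randomized online VCE was determined in three regimes. The table gives the best worst-case ratio, up to polylogarithmic factors, for known $\alpha$ and unlimited computation.

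| Violation | Embeddings | Range of parameters | Best ratio | Theorems |
|---|---|---|---|---|
| $1+\varepsilon$ | arbitrary | $n,U,\alpha$ polynomial in $1/\varepsilon$ | $1/\varepsilon$ | 1, 4 |
| constant $\beta\ge1$ | valid | $n,\alpha$ polynomial in $U$ | $U$ | 2, 4 |
| constant non-integer $\beta>1$ | valid | $U,\alpha$ polynomial in $n$ | $n^{1/\lceil\beta\rceil}$ | 3, 5 |

For the question of [2], this means that a polylogarithmic ratio is possible with any fixed violation above 1, but only if a single embedding may exceed a capacity. With valid embeddings no constant violation suffices, and in particular violation 1 does not.
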